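# The Optimal Any-Time Constant for Stochastic Optimization with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-smooth stochastic convex optimization, the best error attainable from a known budget of $n$ subgradients is $RG/\sqrt{n+1}$. The any-time momentum method of Defazio and Gower does not need to know $n$, but its bound is larger by a factor tending to $\sqrt2$. We remove this factor. We construct an any-time momentum method whose last iterate satisfies their bound for every $n$, and also has expected error at most $(1+O(1/\log n))RG/\sqrt{n+1}$, uniformly over all problems and dimensions. The leading constant 1 is optimal. The method uses no function values. On a vanishing fraction of steps it evaluates the same sample at a second point, and these evaluations are counted in $n$.

## 1 Introduction

We study the problem

$$x_*\in\arg\min_{x\in C} f(x)=\mathbb E_\xi[f(x,\xi)],\tag{1}$$

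where each $f(\cdot,\xi)$ is convex and $G$-Lipschitz, $C\subset\mathbb R^d$ is closed and convex, and we are given $x_0\in C$ with $\|x_0-x_*\|\le R$. If the number $n$ of subgradient evaluations is known, averaged stochastic gradient descent (SGD) with a constant step size has expected error at most $RG/\sqrt{n+1}$. An *any-time* method must give a guarantee for all $n$ without being told when it will be stopped.

Momentum provides such guarantees for the last iterate. In iterate averaging form it reads

$$x_k=\Big(1-\frac1k\Big)x_{k-1}+\frac1k z_k,\tag{2}$$

where $z_k\in C$ is computed from the earlier subgradients. Defazio and Gower (2021, Theorem 3) generate $z_k$ by projected SGD with factorial power step sizes. Writing $k^{\overline r}=\Gamma(k+r)/\Gamma(k)$, they bound the expected error after $n$ evaluations by

$$\sqrt2\,RG\,(n+2)^{\overline{-1/2}}\ \sim\ \sqrt2\,RG/\sqrt n.\tag{3}$$

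To our knowledge, $\sqrt2$ is the best published dimension-free any-time constant for (1). Better regret bounds alone cannot bring it down to 1. For arbitrary linear losses on an interval, the optimal any-time regret is $1.3069\ldots RG\sqrt n$ (Harvey et al., 2020, stated there for two experts).

**Contributions**

1. We give an any-time method of the form (2) whose bound is at most (3) for every $n$ and has leading constant 1 (Theorem 4). This determines the optimal asymptotic any-time constant for (1); see Table 1.
2. We show that convexity of the samples confines the harmful noise to a few *flat directions*, which can be learned at negligible cost (Lemma 2).
3. We show that variance reduction in these directions, combined with aggregation of step sizes in the others, matches SGD tuned to the horizon up to a lower-order term (Proposition 3).

| Method | Any-time | Error$/RG$ | Reference |
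|---|---|---|---|
| Averaged SGD | No | $1/\sqrt{n+1}$ | Nemirovski and Yudin (1983) |
| Double averaging | Yes | $\sqrt2/\sqrt{n+1}$ | Nesterov and Shikhman (2015) |
| Momentum, square-root steps | Yes | $\sqrt2/\sqrt{n+1}$ | Tao et al. (2020) |
| Momentum, factorial powers | Yes | $\sqrt2\,(n+2)^{\overline{-1/2}}$ | Defazio and Gower (2021) |
| This paper | Yes | $(1+O(1/\log n))/\sqrt{n+1}$ | Theorem 4 |
| Lower bound | – | $1/\sqrt{n+1}$ | Drori and Teboulle (2016) |

*Table 1: Guarantees after $n$ evaluations, with tuned parameters. Among the listed methods, only ours ever evaluates a sample twice.*

## 2 Flat Directions

We first describe the idea informally, with $R=G=1$ and $x_0=0$. One could run SGD with several step sizes on shared subgradients $g_t$ and aggregate the results. Aggregation costs about $(\sum_t\langle g_t,z_t-x_*\rangle^2)^{1/2}$. In general this is of order $\sqrt n$, which is enough to spoil the constant.

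However, on a set of nearly optimal points each $f(\cdot,\xi)$ is nearly affine. Along differences of such points, which we call flat directions, the noise hardly depends on where we query. Its total variance is at most 1, so only a few flat directions carry much of it. We learn a matrix $0\preceq P\preceq I$ that selects them, and put $M=I-P$.

Let $\sigma^2$ be the second moment of the subgradient in the selected directions. There we use a variance-reduced estimate, whose mean squared bias at time $t$ is about $\sigma^2/t$, together with regularization of strength $1/\sqrt t$. This requires no horizon and costs

$$\sum_{t\le n}\frac{\|x_*\|_P^2+\sigma^2}{4\sqrt t}\le\frac{\sqrt n}{2}\big(\|x_*\|_P^2+\sigma^2\big).$$

Aggregation is now almost free, so the remaining directions cost only $\frac{\sqrt n}2(\|x_*\|_M^2+1-\sigma^2)$. The two costs add up to at most $\sqrt n$.

### 2.1 Notation and Assumptions

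We fix a measurable subgradient $\nabla f(x,\xi)$ and write $\nabla f(x)$ for its mean. An *evaluation* computes $\nabla f(x,\xi)$ for one point and one sample. Samples are drawn independently. If a sample is used at two points, both evaluations count.

After translating and rescaling, $x_0=0$ and $R=G=1$. We intersect $C$ with the unit ball, which keeps $x_*$ feasible. Define

$$\Delta(x)=f(x)-f(x_*),\qquad B_\xi(x,y)=f(x,\xi)-f(y,\xi)-\langle\nabla f(y,\xi),x-y\rangle\ge0,$$

and $B=\mathbb E_\xi B_\xi$. We write $\|v\|_A^2=v^\top Av$ and use $\Pi_C$ for Euclidean projection. Constants in $O(\cdot)$ are absolute. The longer proofs are in the appendices.

## 3 Properties of Flat Directions

The first property turns small Bregman divergences into small variance. Carmon, Livni and Yehudayoff (2023) use nonnegativity of $B_\xi$ in a similar way to analyze empirical risk minimization.

**Lemma 1.** *For $x,x',y,y'\in C$,*

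$$\mathbb E_\xi\langle\nabla f(y,\xi)-\nabla f(y',\xi),x-x'\rangle^2\le4\big[B(x,y)+B(x',y)+B(x,y')+B(x',y')\big].$$

*Proof.* The inner product equals $B_\xi(x,y')-B_\xi(x',y')-B_\xi(x,y)+B_\xi(x',y)$. Its absolute value is therefore at most the sum of these four nonnegative terms. It is also at most 4. Multiply the two bounds and take expectations. ∎

We find flat directions by minimizing slightly tilted copies of $f$. Fix an integer $J\ge3$. A *run* consists of $J^{74}$ steps of projected SGD from 0, with step size $J^{-37}$ and fresh samples. It outputs the average of its query points.

> **Algorithm 1: Learning the flat directions**
>
> 1. Do a run on $f$, and let $\nu$ be the uniform distribution on its query points. A *reference gradient* is $\bar g=\nabla f(u,\xi)$, with $u\sim\nu$ and $\xi$ independent.
> 2. Draw reference gradients $a_1,\dots,a_{J^6}$. Set $Q=0$.
> 3. Set $M=(I+Q)^{-1}$. For each $l$, let $y_l^\pm$ be the outputs of runs on $f\mp J^{-16}\langle Ma_l,\cdot\rangle$, and let $w_l=y_l^+-y_l^-$.
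> 4. If $\langle Ma_l,w_l\rangle>J^{-3}$ for some $l$, add $w_lw_l^\top$ to $Q$ for the first such $l$ and return to step 3. Otherwise output $\nu$, $M$ and $P=I-M$.

Given the output, let $\mu=\mathbb E\bar g$, $\Sigma=\mathbb E\bar g\bar g^\top$ and $\bar B(x)=\mathbb E_{u\sim\nu}B(x,u)$. Diagonalizing $Q$ shows that

$$0\preceq M,P\preceq I,\qquad P^2\preceq P\preceq Q,\qquad PM^{-1}P\preceq Q.\tag{4}$$

**Lemma 2.** *Algorithm 1 uses fewer than $J^{99}$ evaluations. There is a random variable $\mathcal E\ge0$, determined by its execution, with $\mathbb E\mathcal E=O(J^{-19})$ and the following properties.*

*(a) $\bar B(x)\le\Delta(x)+\mathcal E$ for all $x\in C$.*

*(b) $Q=\sum_{i=1}^{5J^{12}}(y_i^+-y_i^-)(y_i^+-y_i^-)^\top$ for points $y_i^\pm\in C$ with $\Delta(y_i^\pm)\le2J^{-16}+\mathcal E$. In particular, $\|Q\|\le20J^{12}$.*

*(c) $\|M(x-x_*)\|_\Sigma^2\le2J^{16}(\Delta(x)+\mathcal E)$ for all $x\in C$.*

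*(d) $\mathbb E\|\mu\|_Q^2=O(J^{-4})$.*

Property (b) says that $Q$ is built from flat directions. Property (c) says that applying $M$ leaves little noise in any flat direction.

## 4 From Flat Directions to Momentum

Our method works in stages. Consider a stage that begins after $\tau$ steps of (2). The iterates $x_k$ keep their global index and are never reset. All other quantities use the local index $t$, so $z_t$ stands for $z_{\tau+t}$.

> **Algorithm 2: One stage, with parameter $J$**
>
> Call Algorithm 1 and draw a fresh reference gradient $\bar g_0$. Set $T=J^{100}$, $\beta=J^{-48}$ and $\hat\mu_1=\bar g_0$. For $j=1,\dots,J$, set $\eta_j=1/(jJ^{49})$, $v_1^j=0$ and $\pi_1^j=1/J$.
>
> For $t=1,\dots,T$:
>
> 1. Set $z_t=\sum_j\pi_t^jv_t^j$ and form $x_{\tau+t}$ by (2).
> 2. Let $q_t=z_t$ with probability $1/J$, and $q_t=x_{\tau+t}$ otherwise. Draw $\xi_t$ and evaluate $g_t=\nabla f(q_t,\xi_t)$.
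> 3. Independently draw $u_t\sim\nu$ and $b_t\sim\mathrm{Bernoulli}(1/J)$. Write $\bar g_t=\nabla f(u_t,\xi_t)$ and $d_t=g_t-\bar g_t$. Evaluate $\bar g_t$ only if $b_t=1$.
> 4. Set
> $$r_t=\hat\mu_t+Jb_td_t+\frac{z_t}{\sqrt t},\qquad h_t=Mg_t+Pr_t,\qquad \hat\mu_{t+1}=\frac{t\hat\mu_t+g_t-Jb_td_t}{t+1}.$$
> 5. For each $j$, set $\ell_t^j=\beta\langle h_t,v_t^j-z_t\rangle$ and
> $$\pi_{t+1}^j=\pi_t^j(1-\ell_t^j),\qquad v_{t+1}^j=\arg\min_{v\in C}\Big\{\eta_j(1+2\ell_t^j)\langle h_t,v\rangle+\tfrac12\|v-v_t^j\|_M^2\Big\}.$$
>
> *Cap:* once $2J^{99}$ of the $b_t$ have equalled 1, set all later $b_t$ to 0.

A stage uses at most $3J^{99}$ evaluations besides the $g_t$.

The difference $d_t$ is the control variate of SVRG (Johnson and Zhang, 2013). Step 5 applies the Prod update (Cesa-Bianchi, Mansour and Stoltz, 2007) and a quadratic surrogate loss in the style of MetaGrad (van Erven and Koolen, 2016). The new ingredients are the matrix $P$ and the regularized estimate $h_t$.

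Let $D_k=k\,\mathbb E\Delta(x_k)$.

**Proposition 3.** *For $1\le S\le T$, Algorithm 2 satisfies $D_{\tau+S}\le D_\tau+O(J^{64})$. If moreover $D_\tau\le K_1J^{64}$, then*

$$D_{\tau+S}\le D_\tau+\sqrt S+K_2J^{49},$$

*where $K_2$ depends only on $K_1$.*

The remainder $J^{49}$ equals $T^{0.49}$. A single stage is therefore nearly optimal for all horizons with $T^{0.98}\ll S\le T$.

## 5 From Stages to Any-Time Convergence

A restart is harmful only if we stop soon after it. We make this unlikely for each fixed $n$ by randomizing the restart times, a classical device in competitive analysis (see Kao, Reif and Tate, 1996).

Draw $V\in[1,L]$ with distribution function $F(v)=\alpha(e^{\rho(v-1)}-1)$, where $F(L)=1$. The absolute constants $\alpha,\rho\in(0,1]$ are fixed in Appendix C. Set

$$J_i=\big\lceil\exp(1.01^iV)\big\rceil,\qquad T_i=J_i^{100},\qquad i\ge0.$$

Stage 0 consists of $T_0$ steps of double averaging (Nesterov and Shikhman, 2015), that is, of (2) with

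$$z_k=\Pi_C\Big(-\frac1{\sqrt{2k}}\sum_{s<k}\nabla f(x_s,\xi_s)\Big).\tag{5}$$

Stage $i\ge1$ is Algorithm 2 with $J=J_i$.

We charge an iterate $x_k$ of stage $i$ for $k-1+3\sum_{l=1}^iJ_l^{99}$ evaluations, which is at least the number needed to compute it. Let $\hat x_n$ be the last iterate whose charge is at most $n$.

**Theorem 4.** *There is an absolute constant $K$ such that, for every instance of (1) and every $n\ge0$,*

$$\mathbb E[f(\hat x_n)-f(x_*)]\le RG\,\min\left\{\sqrt2\,(n+2)^{\overline{-1/2}},\ \ \frac1{\sqrt{n+1}}\Big(1+\frac K{\log(n+2)}\Big)\right\}.$$

*The expectation is over the samples and the method's own randomness. Only $O(n^{0.9999})$ of the evaluations reuse a sample.*

The first term is (3), and the second improves on it asymptotically by a factor of $\sqrt2$. Defazio and Gower take $C$ to be bounded, and their proof uses $\|z_k-x_*\|\le R$ for all $k$. We need this bound only at the starting point.

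The leading constant cannot be lowered. This is the known bound of Drori and Teboulle (2016, Theorem A.1). Because our method is randomized, Appendix D includes the standard extension by a random rotation.

**Proposition 5.** *Fix $n$ and a possibly randomized method that makes $n$ evaluations and whose queries and output lie in $C$. The supremum of its expected error over all instances of (1), in all dimensions, is at least $RG/\sqrt{n+1}$.*

Several related results are worth distinguishing from Theorem 4.

- Drori and Taylor (2020) attain $RG/\sqrt{n+1}$ without knowing $n$, using exact subspace minimization of a deterministic objective.
- Zoll and Grimmer (2026) prove that no fixed-step method attains this value exactly at every $n$.
- Kornowski and Shamir (2026) show that the last iterate of plain SGD with a predetermined schedule cannot attain even the order $1/\sqrt n$ at all times.
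- Hinder and Jiang (2026) obtain $o(n^{-1/2})$ on each fixed finite-dimensional instance. By Proposition 5, such a bound cannot be uniform over instances, whereas $K$ in Theorem 4 is.

## 6 Conclusion

For problem (1), not knowing the horizon has no effect on the leading constant of the minimax error, and the optimum is attained by the last iterate of a momentum method.

The result concerns oracle complexity and is not a practical proposal. We have not optimized the exponents, $K$ is enormous, and the method coincides with double averaging for at least its first $3^{100}$ steps. Unlike the method of Defazio and Gower, it also uses non-Euclidean projections and occasionally evaluates a sample twice. We leave open whether the constant 1 is attainable with one evaluation per sample.

## A Proof of Properties of Flat Directions

We use the standard inequality for projected gradient steps. If $A\succ0$, $v_1=0$ and $v_{t+1}=\arg\min_{v\in C}\{\eta\langle\gamma_t,v\rangle+\frac12\|v-v_t\|_A^2\}$, then for every $x\in C$,

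$$\sum_{t\le S}\langle\gamma_t,v_t-x\rangle\le\frac{\|x\|_A^2}{2\eta}+\frac\eta2\sum_{t\le S}\|\gamma_t\|_{A^{-1}}^2.\tag{6}$$

*Proof of Lemma 2.*

**Termination.** The potential $\sum_la_l^\top Ma_l$ is nonnegative and starts at no more than $J^6$. By the Sherman–Morrison formula, adding $w_lw_l^\top$ to $Q$ lowers it by at least

$$\frac{\langle Ma_l,w_l\rangle^2}{1+w_l^\top Mw_l}\ge\frac{J^{-6}}5.$$

There are therefore at most $5J^{12}$ additions and at most $12J^{18}$ tilted runs. The total number of evaluations is at most $14J^{92}<J^{99}$.

**The error variable.** Let $m=J^{74}$, let $s_1,\dots,s_m$ be the query points of the first run, and put

$$\epsilon_0=\max_{x\in C}\frac1m\sum_i\langle\nabla f(s_i),s_i-x\rangle\ge0.$$

Let $\zeta_i$ be $\nabla f(s_i)$ minus the sampled subgradient. By (6),

$$m\epsilon_0\le\sqrt m+\sum_i\langle\zeta_i,s_i\rangle+\Big\|\sum_i\zeta_i\Big\|.$$

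The $\zeta_i$ are martingale differences with $\mathbb E\|\zeta_i\|^2\le1$, so $\mathbb E\epsilon_0\le2J^{-37}$.

A tilted run has subgradients of norm at most 2. By (6) and convexity, the suboptimality of its output for the tilted objective has conditional mean at most $3J^{-37}$. Let $\epsilon_1$ be the sum of these suboptimalities over all tilted runs. Then $\mathbb E\epsilon_1\le36J^{-19}$.

The matrix $\hat\Sigma=J^{-6}\sum_la_la_l^\top$ averages $J^6$ conditionally independent terms of Frobenius norm at most 1. Hence $\mathbb E\|\Sigma-\hat\Sigma\|_F\le J^{-3}$. Define

$$\mathcal E=\epsilon_0+\epsilon_1+J^{-16}\big(2\|\Sigma-\hat\Sigma\|_F+J^{-3}\big),$$

so that $\mathbb E\mathcal E=O(J^{-19})$.

**(a)** We have $\bar B(x)=f(x)-\mathbb E_\nu f(u)+\mathbb E_\nu\langle\nabla f(u),u-x\rangle\le\Delta(x)+\epsilon_0$.

**(b)** Comparing the output $y$ of a tilted run with $x_*$ gives $\Delta(y)\le2J^{-16}+\epsilon_1$. List the pairs added to $Q$. For the analysis only, pad the list to length $5J^{12}$ with pairs $(x_*,x_*)$.

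**(c)** Consider the last pass through step 3, and let $a=Ma_l$. Write $\epsilon^\pm$ for the suboptimalities of the two corresponding runs. For $x,x'\in C$,

$$J^{-16}\langle a,x-y_l^+\rangle\le\Delta(x)+\epsilon^+,\qquad J^{-16}\langle a,y_l^--x'\rangle\le\Delta(x')+\epsilon^-.$$

Add these and use the stopping condition $\langle a,w_l\rangle\le J^{-3}$. Applying the result to the pairs $(x,x_*)$ and $(x_*,x)$ gives

$$|\langle a_l,M(x-x_*)\rangle|\le J^{-3}+J^{16}(\Delta(x)+\epsilon_1).$$

The vector $w=M(x-x_*)$ has norm at most 2, so

$$\|w\|_\Sigma^2\le4\|\Sigma-\hat\Sigma\|_F+2\max_l|\langle a_l,w\rangle|\le2J^{16}(\Delta(x)+\mathcal E).$$

**(d)** By the definition of $\bar B$,

$$\langle\mu,y_i^+-y_i^-\rangle=[\Delta(y_i^+)-\bar B(y_i^+)]-[\Delta(y_i^-)-\bar B(y_i^-)].$$

By (a) and (b), each bracket lies in $[-\mathcal E,\,2J^{-16}+\mathcal E]$. The left side also has absolute value at most 2, so its square has mean $O(J^{-16})$. Summing over the $5J^{12}$ pairs proves (d). ∎

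## B Proof of Proposition 3: Convergence Within a Stage

**Removing the cap.** Couple the stage with its uncapped version. By Chebyshev's inequality, they differ with probability at most $J^{-99}$. Since

$$(\tau+S)x_{\tau+S}=\tau x_\tau+\sum_{t\le S}z_t$$

and $f$ is 1-Lipschitz, the cap changes $D_{\tau+S}$ by at most $2TJ^{-99}=2J$. We may therefore analyze the uncapped stage.

**Basic bounds.** We have $\|d_t\|\le2$ and $\|\hat\mu_t\|\le1+2J$. Thus $\|h_t\|\le5J$ and $|\ell_t^j|\le10J^{-47}\le1/J$. Also $\sum_j\pi_t^j\ell_t^j=0$. By induction, $\pi_t$ is a probability vector and $z_t\in C$.

Let $\mathcal G$ be the history up to the end of Algorithm 1, and let $\mathcal F_t$ be the history before the random draws of step $t$. Put

$$e_t=\hat\mu_t-\mu,\qquad \sigma^2=\mathbb E\operatorname{tr}(P\Sigma)=\mathbb E\|\bar g_t\|_P^2\in[0,1].$$

The update for $\hat\mu_t$ gives

$$te_t=\sum_{s=0}^{t-1}(\bar g_s-\mu)+\sum_{s=1}^{t-1}(1-Jb_s)d_s.$$

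Given $\mathcal G$, the summands are martingale differences when each $b_s$ is revealed after $\bar g_s$ and $d_s$. Therefore

$$\mathbb E[e_t\mid\mathcal G]=0,\qquad \mathbb E\|e_t\|^2\le\frac{1+4J}t,\qquad \mathbb E\|e_t\|_P^2\le\frac{\sigma^2}t+\frac J{t^2}\sum_{s=1}^{t-1}\mathbb E\|d_s\|_P^2.\tag{7}$$

### B.1 A regret bound

For a $\mathcal G$-measurable point $x\in C$, define $\mathcal R_S(x)=\mathbb E\sum_{t\le S}\langle g_t,z_t-x\rangle$.

**Lemma 6.** *For every $j\le J$ and $S\le T$,*

$$\begin{aligned}\mathcal R_S(x)\le\mathbb E\Big[&\frac{\|x\|_M^2}{2\eta_j}+\frac{\sqrt S}2\big(\|x\|_P^2+\sigma^2\big)+\frac{\eta_j}2\Big(1+\frac2J\Big)^2\sum_{t\le S}\|h_t\|_{M^{-1}}^2\\&+\beta\sum_{t\le S}\langle h_t,z_t-x\rangle^2+\frac J2\sum_{t\le S}\frac{\|d_t\|_P^2}{\sqrt t}\Big]+\frac{\log J}\beta.\end{aligned}\tag{8}$$

*In particular, $\mathcal R_S(x)\le O(J^{64})$.*

*Proof.* Consider the convex function

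$$\phi_t(v)=\langle h_t,v-z_t\rangle+\beta\langle h_t,v-z_t\rangle^2.$$

We have $\pi_{S+1}^j\le1$, and $\log(1-\ell)\ge-\ell-\ell^2$ for $|\ell|\le1/2$. Hence $-\sum_{t\le S}\phi_t(v_t^j)\le(\log J)/\beta$.

Since $\nabla\phi_t(v_t^j)=(1+2\ell_t^j)h_t$, inequality (6) with $A=M$ bounds $\sum_t[\phi_t(v_t^j)-\phi_t(x)]$. Adding the two bounds gives

$$\begin{aligned}\sum_{t\le S}\langle h_t,z_t-x\rangle\le{}&\frac{\|x\|_M^2}{2\eta_j}+\frac{\eta_j}2\Big(1+\frac2J\Big)^2\sum_{t\le S}\|h_t\|_{M^{-1}}^2\\&+\beta\sum_{t\le S}\langle h_t,z_t-x\rangle^2+\frac{\log J}\beta.\end{aligned}$$

It remains to replace $h_t$ by $g_t$ on the left. Because $\mathbb E[Jb_td_t\mid\mathcal F_t]=\mathbb E[g_t\mid\mathcal F_t]-\mu$, we have

$$\mathbb E[h_t-g_t\mid\mathcal F_t]=P\big(e_t+z_t/\sqrt t\big).$$

Completing the square gives

$$\begin{aligned}-\Big\langle e_t+\frac{z_t}{\sqrt t},P(z_t-x)\Big\rangle&=-\Big\langle e_t+\frac x{\sqrt t},P(z_t-x)\Big\rangle-\frac{\|z_t-x\|_P^2}{\sqrt t}\\&\le\frac{\sqrt t}4\Big\|e_t+\frac x{\sqrt t}\Big\|_P^2.\end{aligned}$$

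By (7), the cross term in the last square has mean zero, and

$$\mathbb E\langle g_t-h_t,z_t-x\rangle\le\frac{\mathbb E\|x\|_P^2+\sigma^2}{4\sqrt t}+\frac J{4t^{3/2}}\sum_{s=1}^{t-1}\mathbb E\|d_s\|_P^2.$$

Summing with $\sum_{t\le S}t^{-1/2}\le2\sqrt S$ and $\sum_{t>s}t^{-3/2}\le2/\sqrt s$ proves (8).

For the last claim, take $j=J$, so that $\eta_j=J^{-50}$. Since $\|h_t\|_{M^{-1}}^2=O(J^{14})$, the third term in (8) is $O(J^{64})$. Every other term is $O(J^{54})$. ∎

### B.2 From regret to the last iterate

For $k=\tau+t$, define

$$A_t=\Delta(z_t)-B(z_t,x_k)=\Delta(x_k)+\langle\nabla f(x_k),z_t-x_k\rangle.$$

By (2), $z_t-x_k=(k-1)(x_k-x_{k-1})$. Convexity then gives the usual momentum inequality (Nesterov and Shikhman, 2015; Cutkosky, 2019):

$$\Delta(z_t)\ge A_t\ge k\Delta(x_k)-(k-1)\Delta(x_{k-1}).\tag{9}$$

We also have the identity

$$\langle\nabla f(q_t),z_t-x\rangle=\Delta(z_t)-B(z_t,q_t)+B(x,q_t)-\Delta(x).$$

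Averaging over the choice of $q_t$ yields

$$\mathcal R_S(x)=\mathbb E\sum_{t\le S}\Big[\Big(1-\frac1J\Big)A_t+\frac1J\Delta(z_t)+B(x,q_t)-\Delta(x)\Big].\tag{10}$$

Take $x=x_*$ and telescope (9) to obtain

$$D_{\tau+S}-D_\tau\le\mathbb E\sum_{t\le S}A_t\le\mathcal R_S(x_*).\tag{11}$$

Together with Lemma 6, this proves the first claim of Proposition 3.

### B.3 Variance bounds

Assume now that $D_\tau\le K_1J^{64}$. For the rest of this appendix, constants may depend on $K_1$. Write $\operatorname{avg}X_t=T^{-1}\sum_{t\le T}\mathbb EX_t$.

By (11), $\operatorname{avg}A_t\ge-D_\tau/T\ge-O(J^{-36})$. Equation (10) and Lemma 6 therefore show that, for every $\mathcal G$-measurable $x\in C$,

$$\frac1J\operatorname{avg}\Delta(z_t)+\operatorname{avg}B(x,q_t)\le\mathbb E\Delta(x)+O(J^{-36}).\tag{12}$$

Both terms on the left are nonnegative. Taking $x=x_*$ gives

$$\operatorname{avg}\Delta(z_t)=O(J^{-35}),\qquad \operatorname{avg}B(z_t,q_t)\le\operatorname{avg}(\Delta(z_t)-A_t)=O(J^{-35}).\tag{13}$$

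For $\mathcal F_t$-measurable $x,x'\in C$, Lemma 1 and Lemma 2(a) give

$$\mathbb E\langle d_t,x-x'\rangle^2\le4\,\mathbb E\big[B(x,q_t)+B(x',q_t)+\Delta(x)+\Delta(x')+2\mathcal E\big].$$

Apply this first to $(z_t,x_*)$, using (12) and (13). Then apply it to each pair $(y_i^+,y_i^-)$ of Lemma 2(b), using (12). Each pair contributes $O(J^{-16})$ and there are $5J^{12}$ pairs, so

$$\operatorname{avg}\langle d_t,z_t-x_*\rangle^2=O(J^{-19}),\qquad \operatorname{avg}\|d_t\|_Q^2=O(J^{-4}).\tag{14}$$

Next, $r_t=\mu+e_t+Jb_td_t+z_t/\sqrt t$. Lemma 2(b,d), (7) and (14) imply

$$\operatorname{avg}\|r_t\|_Q^2=O\Big(J^{-4}+\frac{J^{13}\log T}T+J\cdot J^{-4}\Big)=O(J^{-3}).\tag{15}$$

Finally, $h_t=M\bar g_t+d_t+P(r_t-d_t)$. By (4) and $\|z_t-x_*\|\le2$,

$$\langle h_t,z_t-x_*\rangle^2\le3\langle\bar g_t,M(z_t-x_*)\rangle^2+3\langle d_t,z_t-x_*\rangle^2+12\|r_t-d_t\|_Q^2.$$

Given $\mathcal F_t$, the first square has mean $\|M(z_t-x_*)\|_\Sigma^2$. Lemma 2(c) and (13)–(15) now give

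$$\operatorname{avg}\langle h_t,z_t-x_*\rangle^2=O(J^{-3}).\tag{16}$$

### B.4 The sharp bound

Use (8) with $x=x_*$ and $j=\lceil\sqrt S/J^{49}\rceil\le J$. Then

$$\sqrt S\le1/\eta_j\le\sqrt S+J^{49},\qquad \eta_j\le J^{-49}.$$

Since $M+P=I$, the first two terms of (8) sum to at most $\frac{\sqrt S}2(1+\sigma^2)+J^{49}$.

For the third term, (4) gives $\|h_t\|_{M^{-1}}\le\|g_t\|_M+\|r_t\|_Q$. Hence

$$\|h_t\|_{M^{-1}}^2\le\|g_t\|_M^2+\frac1J+(J+1)\|r_t\|_Q^2.$$

Since $g_t=\bar g_t+d_t$, we also have

$$\|g_t\|_M^2\le1-\|g_t\|_P^2\le1-\|\bar g_t\|_P^2+2\|d_t\|_Q\le1-\|\bar g_t\|_P^2+\frac1J+J\|d_t\|_Q^2.$$

By (14) and (15),

$$\mathbb E\sum_{t\le S}\|h_t\|_{M^{-1}}^2\le S\Big(1-\sigma^2+\frac2J\Big)+O(J^{98}).$$

As $\sqrt S/J\le J^{49}$, the third term of (8) is at most $\frac{\sqrt S}2(1-\sigma^2)+O(J^{49})$.

By (16), the fourth term is $O(\beta TJ^{-3})=O(J^{49})$.

For the fifth term, split the sum at $t=J^{96}$. Use $\|d_t\|_P^2\le4$ before that point, and (4) and (14) after it. The term is at most

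$$\frac J2\big(8J^{48}+J^{-48}\,O(J^{96})\big)=O(J^{49}).$$

The last term is $J^{48}\log J\le J^{49}$.

The contributions of $\sigma^2$ cancel, leaving $\mathcal R_S(x_*)\le\sqrt S+O(J^{49})$. Inequality (11) completes the proof. ∎

## C Proof of Theorem 4: Any-Time Convergence

Write $N=n+1$ and $\tau_i=T_0+\dots+T_{i-1}$. Until we average over $V$, all expectations are conditional on $V$, and no constant depends on $V$, $\alpha$ or $\rho$.

**Stage 0.** We use the dual averaging inequality (Nesterov, 2009). If $\lambda_k>0$ is nondecreasing and $z_k=\Pi_C(-\lambda_k^{-1}\sum_{s<k}g_s)$, then for $x\in C$,

$$\sum_{s\le k}\langle g_s,z_s-x\rangle\le\frac{\lambda_k}2\|x\|^2+\sum_{s\le k}\frac{\|g_s\|^2}{2\lambda_s}.$$

In stage 0 we have $\lambda_k=\sqrt{2k}$ and $\mathbb E\langle g_s,z_s-x_*\rangle\ge\mathbb EA_s$. Inequality (9) and $\sum_{s\le k}s^{-1/2}\le2\sqrt k-1$ give

$$D_k\le\sqrt{2k}-\frac1{\sqrt8}\qquad(k\le T_0).\tag{17}$$

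If $N\le T_0$, then $\hat x_n=x_N$, so (17) applies to the output.

**Later stages.** The numbers $\exp(1.01^iV)$ grow by a factor of at least $e^{0.01}$ from one index to the next. Thus $\sum_{l\le i}J_l^c=O(J_i^c)$ for $c\ge1$. Also $J_i\le2J_{i-1}^{1.01}$, so

$$\sum_{l\le i}J_l^{49}=O\big(\sqrt{T_{i-1}}\big),\qquad \sum_{l\le i}J_l^{99}=O\big(T_{i-1}^{0.9999}\big).\tag{18}$$

The first claim of Proposition 3 and (17) give $D_{\tau_i}=O(J_i^{64})$ for all $i\ge1$. The second claim therefore applies to every stage with the same absolute constant. Summing over stages,

$$D_k\le\sqrt k+O\big(\sqrt{T_{i-1}}\big)\qquad(\tau_i\le k<\tau_{i+1},\ i\ge1).$$

Suppose $N>T_0$. Then $\hat x_n=x_k$ for some $k$ with $\tau_i\le k<\tau_{i+1}$ and $i\ge1$. The charge of $x_{k+1}$ exceeds $n$, so (18) gives

$$T_{i-1}\le k\le N\le k+O(T_{i-1}).$$

The same estimate (18) bounds the number of reused samples by $O(n^{0.9999})$. Moreover,

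$$N\,\mathbb E[\Delta(\hat x_n)\mid V]=\frac NkD_k\le\sqrt N+O\big(\sqrt{T_{i-1}}\big).$$

Put $X_l=\exp(50\cdot1.01^lV)/\sqrt N$. Then $X_{i-1}\le1$ and $\sqrt{T_{i-1}}\le2^{50}\sqrt N X_{i-1}$. Hence there is an absolute constant $K_0\ge1$ such that, whenever $N>T_0$,

$$N\,\mathbb E[\Delta(\hat x_n)\mid V]\le\sqrt N\Big(1+K_0\sum_{l\ge0}X_l\mathbf 1\{X_l\le1\}\Big).\tag{19}$$

**Averaging over $V$.** Choose

$$\rho=\frac1{30K_0},\qquad N_1=\big\lceil\exp(1+\rho^{-1}\log2)\big\rceil^{100},\qquad\alpha=N_1^{-1/2}.$$

The density of $V$ is $\rho(F+\alpha)\le2\rho$. Viewing $X_l$ as a function of the value $v$ of $V$,

$$\int X_l\mathbf 1\{X_l\le1\}\,dv\le\frac1{50\cdot1.01^l},\qquad \sum_{l\ge0}\frac1{50\cdot1.01^l}<3.\tag{20}$$

**The second bound.** Since $V\le L$, we have $T_0<N$ surely once $N$ exceeds an absolute constant.

There are $O(\log N)$ indices with $1.01^lL\le(\log N)/200$, and each satisfies $X_l\le N^{-1/4}$. By (20), the remaining indices contribute $O(L/\log N)$ to the expected sum in (19). Thus

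$$\mathbb E\Delta(\hat x_n)\le\frac{1+O(1/\log N)}{\sqrt N}.$$

Bounded values of $N$ are covered by enlarging $K$, since $\Delta\le2$.

**The first bound.** Log-convexity of $\Gamma$ gives $\Gamma(N+\frac12)/\Gamma(N)\ge N/\sqrt{N+1/2}$. Consequently,

$$N\sqrt2\,(n+2)^{\overline{-1/2}}=\sqrt2\,\frac{\Gamma(N+\frac12)}{\Gamma(N)}\ge\sqrt{2N}-\frac1{\sqrt{8N}}.\tag{21}$$

Let $p=\Pr(T_0<N)$. If $p=0$, then (17) and (21) prove the claim.

Otherwise $N>3^{100}$. The event $\{T_0<N\}$ is an initial interval of values of $V$, on which the density is at most $\rho(p+\alpha)$. Combining (17), (19) and (20),

$$\begin{aligned}N\,\mathbb E\Delta(\hat x_n)&\le(1-p)\Big(\sqrt{2N}-\frac1{\sqrt8}\Big)+p\sqrt N+\frac{p+\alpha}{10}\sqrt N\\&\le\sqrt{2N}-\frac1{\sqrt8}+\frac{\alpha-p}{10}\sqrt N.\end{aligned}$$

The second line uses $1/\sqrt8\le(\sqrt2-1.2)\sqrt N$.

If $N>N_1$, then $p\ge F(1+\rho^{-1}\log2)=\alpha$. If $N\le N_1$, then $\alpha\sqrt N\le1$. In both cases the right side is at most $\sqrt{2N}-1/4$, which is below the right side of (21). Undoing the normalization proves the theorem. ∎

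## D Proof of Proposition 5: The Lower Bound

Take $R=G=1$, $N=n+1$ and $\varepsilon>0$, and let $C$ be the unit ball of $\mathbb R^d$. For a uniformly random orthonormal family $w_1,\dots,w_N$, consider the noiseless objective

$$f(x)=\max_{i\le N}\big(\langle w_i,x\rangle-2i\varepsilon\big).$$

The oracle returns $w_i$ for the smallest maximizing index. Evaluating $f$ at $-N^{-1/2}\sum_iw_i$ shows that $\min_Cf\le-1/\sqrt N$.

Run the method against a modified oracle that answers query $t$ using only the indices $i\le t$. Let $p_1,\dots,p_n$ be the queries and $p_N$ the output. Each $p_t$ depends only on the method's randomness and $w_1,\dots,w_{t-1}$. Hence $\mathbb E\langle w_i,p_t\rangle^2\le1/(d-n)$ for $i\ge t$.

With probability at least $1-N^2/(\varepsilon^2(d-n))$, all these inner products have absolute value below $\varepsilon$. On that event, piece $t$ exceeds every later piece at $p_t$. The modified and true executions then coincide, and $f(p_N)\ge-(2N+1)\varepsilon$.

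For each $d$, some fixed family $(w_i)$ causes at least the average expected error. Letting $d\to\infty$ and then $\varepsilon\to0$ gives the bound $1/\sqrt N$. ∎
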